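\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,braket,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\id}{\mathbb{I}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}

\title{A short proof that BPQM is block optimal\\
for binary tree codes on pure-state channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belief propagation with quantum messages (BPQM) is an algorithm due to Renes
that decodes a binary linear code, sent over pure-state channels, one bit at a
time. Piveteau and Renes proved that when the Tanner graph is a tree, BPQM with
exact gates identifies a uniformly random codeword with the largest probability
that any measurement can attain. They later gave a second proof, which starts
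from the optimality of the single-bit decisions. Here we give a simpler,
self-contained proof. The measurement that BPQM makes for a single bit is the
pretty good measurement for that bit, and the elements of a pretty good
measurement add when hypotheses are merged. Together these facts identify the
whole decoder in a few lines. There is no need to follow individual codewords
through the circuit, or to characterize optimal single-bit measurements.
\end{abstract}

\section{Introduction}
Belief propagation decodes a linear code by estimating each codeword bit
separately. On a tree every one of these estimates is as reliable as possible,
yet together they need not form the most likely codeword. For channels with
classical input and quantum output there is a further obstacle, since the
measurement of one bit disturbs the state from which the next must be read.

For pure-state channels, neither effect causes any loss. Renes~\cite{Renes}
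introduced a quantum message-passing decoder for these channels and showed that
on trees it is optimal for a single bit. Rengaswamy \emph{et al.}~\cite{RSGP},
who named it BPQM, found that on a five-bit example it is also optimal for the
entire codeword. Piveteau and Renes~\cite[Theorem~4.1]{PR22} then established
this for all binary linear codes with tree Tanner graph, with uniformly random
codewords and exact gates.

We prove their theorem again, under the same hypotheses. The argument has three
steps, and all three are proved in full in Section~\ref{sec:opt}.
\begin{itemize}
\item The circuit for one bit reduces the two mixed states belonging to that bit
to a pure qubit and a classical label (Lemma~\ref{lem:contraction}). This is the
known property for which the gates were designed.
\item It follows that each projector measured by BPQM lies above the pretty good
measurement (PGM) element of every codeword consistent with it. Hence BPQM does
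at least as well as the PGM. This step is where the simplification lies.
\item No measurement does better than the PGM (Lemma~\ref{lem:converse}). This is
also known, and takes one application of the Cauchy--Schwarz inequality.
\end{itemize}

\subsection{Block optimality}
Each bit has its own circuit, so the difficulty is to see why the different bit
measurements fit together. We know of two earlier ways of doing so.

The proof in~\cite{PR22} computes the image of each codeword state under each
circuit. The image is a superposition with signs that depend on the codeword,
and one must prove an orthogonality relation for these signs. This takes three
inductions over the tree and a count of its check nodes
\cite[Lemma~4.4 and Appendix~B]{PR22}. The PGM basis is then computed in the
coordinates of each circuit.

The proof in~\cite{PR25} first shows that the single-bit decoder is optimal.
Its Proposition~5.1 then shows that any bit-optimal projective measurements can
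be chained into the PGM, using a unitary normal form for the whole code
\cite[Lemma~3.1]{PR25}. That proposition holds for all binary linear codes and
is of independent interest; we neither use nor reprove it. Both proofs quote the
optimality and orthogonality of the PGM from the literature.

Our proof makes no use of bit optimality. Instead of viewing the single-bit
measurement as a Helstrom measurement, we view it as a PGM, which is given by a
formula:
\[
S^{-1/2}\Big(\sum_{x\in\C:\,x_r=z}\proj{\Psi_x}\Big)S^{-1/2},
\qquad S=\sum_{x\in\C}\proj{\Psi_x}.
\]
Here $\ket{\Psi_x}$ is the channel output for the codeword $x$, and $z$ is the
estimate of bit $r$. The operator $S$ is the same for every bit, and this is why
the measurements fit together. The signs and their orthogonality relation, the
normal form, and the analysis of optimal bit measurements all become
unnecessary. We never compute the PGM vectors, and we do not need to know that
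they are orthogonal.

\subsection{Other related work}
The ingredients are not new. The node identities behind
Lemma~\ref{lem:contraction} are due to Renes~\cite{Renes}, and the lemma is the
contraction used for bit optimality in~\cite[Section~3.2]{PR22}. Comparing BPQM
with the codeword PGM is the strategy of~\cite{RSGP,PR22}. That the final
single-symbol measurement of BPQM is a PGM is noted in
\cite[Lemma~2.1]{PR25} and~\cite{MP1,MPRP}, where it serves to prove optimality
for that symbol. The compatibility of the PGM with classical processing of the
hypotheses is standard; see~\cite{AG} for a recent use in coding theory,
and~\cite{RG} for a decoder built from successive two-outcome PGMs. Optimality of
the PGM for symmetric pure states goes back to~\cite{Ban,Sasaki,EF}, and our
proof of it exhibits the usual dual certificate of~\cite{Holevo,YKL}. What we add
is the observation that these facts already give the block theorem.

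\section{Preliminaries}
\subsection{Pure-state channels}
The pure-state channel with angle $\theta\in(0,\pi)$ sends a bit $z$ to the qubit
\[
\ket{Q(z,\theta)}=\cos\tfrac\theta2\ket0+(-1)^z\sin\tfrac\theta2\ket1 .
\]
We write $Q(z,\theta)$ for the projector onto this vector. With $\sigma_X$ and
$\sigma_Z$ the Pauli matrices, let
\[
\Pi_z=\tfrac12\big(\id+(-1)^z\sigma_X\big),\qquad
F_\theta=(\id+\cos\theta\,\sigma_Z)^{1/2}
=\sqrt2\,\mathrm{diag}\big(\cos\tfrac\theta2,\sin\tfrac\theta2\big).
\]
Thus $\Pi_0$ and $\Pi_1$ project onto $\ket+$ and $\ket-$. The positive definite
matrix $F_\theta$ maps these two vectors to the two channel outputs, so
\begin{equation}\label{eq:filter}
Q(z,\theta)=F_\theta\Pi_zF_\theta,\qquad Q(0,\theta)+Q(1,\theta)=F_\theta^2 .
\end{equation}

Let $\C\subseteq\mathbb F_2^n$ be a linear code of dimension $k$, and fix angles
$\theta_1,\dots,\theta_n\in(0,\pi)$. A codeword $x$ is drawn uniformly and the
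receiver obtains $\ket{\Psi_x}=\bigotimes_{i=1}^n\ket{Q(x_i,\theta_i)}$. A decoder
is a POVM $(E_x)_{x\in\C}$. It is \emph{block optimal} if it maximizes the success
probability $2^{-k}\sum_x\bra{\Psi_x}E_x\ket{\Psi_x}$.

\subsection{The pretty good measurement}
Negative powers of a positive semidefinite operator are taken on its support.
Put
\[
S=\sum_{x\in\C}\proj{\Psi_x},\qquad
S_{r,z}=\sum_{x\in\C:\,x_r=z}\proj{\Psi_x},\qquad
\ket{f_x}=S^{-1/2}\ket{\Psi_x}.
\]
The PGM~\cite{Belavkin,HW} for the codeword has the elements $\proj{f_x}$, which
sum to the projector onto the support of $S$. The PGM for bit $r$ has the two
elements
\begin{equation}\label{eq:additive}
S^{-1/2}S_{r,z}S^{-1/2}=\sum_{x\in\C:\,x_r=z}\proj{f_x},\qquad z=0,1 .
\end{equation}

\section{Description of BPQM}
This section only recalls the algorithm, as defined in~\cite[Section~3]{PR22}.

\subsection{Message-passing graph}
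Take a rooted binary tree with leaves $1,\dots,n$, in which each internal node has
a first and a second predecessor and is marked as an \emph{equality node} or a
\emph{check node}. A \emph{configuration} gives a bit to every node, such that an
equality node agrees with both predecessors and a check node carries their sum
modulo two. It is determined by its bits at the leaves. The tree is a
\emph{message-passing graph} (MPG) for bit $r$ of $\C$ if the leaf strings of its
configurations are exactly the codewords $x\in\C$, and the root always carries
$x_r$.

A tree Tanner graph gives an MPG for every $r$. Root it at variable $r$, attach a
leaf to each variable node, and regard the variable nodes as equality nodes. Then
split the nodes with more than two predecessors and suppress those with just one.
As in~\cite{PR22}, this takes the checks to have degree at least two. Checks of
degree one only freeze bits, and are covered at the end of Section~\ref{sec:opt}.

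\subsection{Quantum circuit}
The gates are applied from the leaves to the root. Once node $v$ has been
processed, the qubits of its subtree consist of one \emph{data qubit}, one ancilla
for each check node, and one ancilla for each equality node. To each computational
basis string $j$ of the check ancillas there belongs an angle $\varphi_{v,j}$. At
leaf $i$ the data qubit is the $i$th channel output, $j$ is empty, and the angle is
$\theta_i$.

Let $v$ have predecessors $u$ and $u'$, and abbreviate $\alpha=\varphi_{u,j}$ and
$\beta=\varphi_{u',j'}$. The gate at $v$ acts on the two incoming data qubits. The
first becomes the data qubit of $v$ and the second becomes its ancilla.

At a check node the gate is a \textsc{cnot} from the first qubit to the second. If
$l$ labels the basis states of the new ancilla, the new angles are
$\varphi_{v,ljj'}=\alpha\boxast_l\beta$, where
\begin{equation}\label{eq:boxangle}
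\cos(\alpha\boxast_l\beta)
=\frac{\cos\alpha+(-1)^l\cos\beta}{1+(-1)^l\cos\alpha\cos\beta}.
\end{equation}

At an equality node the new angles are $\varphi_{v,jj'}=\gamma$, where
$\cos\gamma=\cos\alpha\cos\beta$. Controlled on the check ancillas being in
$\ket j\ket{j'}$, one applies
\[
U_\circledast(\alpha,\beta)=
\begin{pmatrix}a_+&0&0&a_-\\-a_-&0&0&a_+\\0&b_-&b_+&0\\0&b_+&-b_-&0\end{pmatrix},
\qquad
\begin{aligned}
(a_+,a_-)&=\frac{(\cos\frac\alpha2\cos\frac\beta2,\ \sin\frac\alpha2\sin\frac\beta2)}
{\cos\frac\gamma2},\\
(b_+,b_-)&=\frac{(\sin\frac\alpha2\cos\frac\beta2,\ \cos\frac\alpha2\sin\frac\beta2)}
{\sin\frac\gamma2}.
\end{aligned}
\]
The half-angle formulas give $a_+^2+a_-^2=b_+^2+b_-^2=1$, so this matrix is unitary.
Both update rules keep the cosines in $(-1,1)$, so all angles lie in $(0,\pi)$.

Let $V_r$ be the product of all gates of the MPG for bit $r$. To estimate that bit,
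BPQM applies $V_r$, measures the data qubit of the root in the basis $\ket\pm$, and
applies $V_r^\dagger$. This is the projective measurement
\[
P_{r,z}=V_r^\dagger(\Pi_z\otimes\id)V_r,\qquad z=0,1 .
\]
The full decoder makes these measurements in turn for $k$ bits that determine the
codeword, which we number $1,\dots,k$. On input $\ket\psi$ it therefore returns
$x\in\C$ with probability $\|K_x\ket\psi\|^2$, where
\[
K_x=P_{k,x_k}\cdots P_{1,x_1}.
\]

\section{Block optimality of BPQM}\label{sec:opt}
\begin{theorem}[{Piveteau and Renes~\cite[Theorem~4.1]{PR22}}]\label{thm:main}
Let $\C$ be a binary linear code with tree Tanner graph, and let
$\theta_1,\dots,\theta_n\in(0,\pi)$. For a uniformly random codeword, BPQM is block
optimal. This holds for any $k$ bits that determine the codeword, in any order,
and for any choice of their MPGs.
\end{theorem}

We begin with what the circuit does to the two mixed states belonging to one bit.

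\begin{lemma}\label{lem:contraction}
Fix $r$, and let $\varphi_j$ be the angles at the root of its MPG. There are
weights $w_j>0$ such that for both values of $z$,
\begin{equation}\label{eq:contraction}
V_rS_{r,z}V_r^\dagger
=\sum_j w_j\,Q(z,\varphi_j)\otimes\proj j\otimes\proj{0\cdots0}.
\end{equation}
The three factors are the data qubit, the check ancillas, and the equality ancillas.
\end{lemma}

\begin{proof}
For a node $v$, let $T_{v,z}$ be the sum of $\bigotimes_iQ(x_i,\theta_i)$ over the
configurations of its subtree in which $v$ carries $z$. Here $i$ runs over the
leaves of the subtree. At the root, $T_{v,z}=S_{r,z}$. We show by induction that
the gates of the subtree bring $T_{v,z}$ to the form~\eqref{eq:contraction}, with
the angles $\varphi_{v,j}$ and positive weights independent of $z$.

This is clear at a leaf. If $v$ has predecessors $u$ and $u'$, then
\[
T_{v,z}=T_{u,z}\otimes T_{u',z}\quad\text{(equality)},\qquad
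T_{v,z}=\sum_{y=0,1}T_{u,z\oplus y}\otimes T_{u',y}\quad\text{(check)}.
\]
Apply the induction hypothesis to $u$ and $u'$. The gate at $v$ preserves the labels
$j$ and $j'$, so we may treat one pair of labels at a time, with angles $\alpha$ and
$\beta$.

\emph{Equality node.} The vector $\ket{Q(z,\alpha)}\ket{Q(z,\beta)}$ equals
\[
\cos\tfrac\gamma2\,\big(a_+\ket{00}+a_-\ket{11}\big)
+(-1)^z\sin\tfrac\gamma2\,\big(b_-\ket{01}+b_+\ket{10}\big).
\]
The gate $U_\circledast(\alpha,\beta)$ maps the two brackets to $\ket{00}$ and
$\ket{10}$. The output is $\ket{Q(z,\gamma)}\ket0$, as required.

\emph{Check node.} By~\eqref{eq:filter}, the operator on the two data qubits is
\[
\sum_yQ(z\oplus y,\alpha)\otimes Q(y,\beta)
=(F_\alpha\otimes F_\beta)\,
\frac{\id+(-1)^z\sigma_X\otimes\sigma_X}{2}\,(F_\alpha\otimes F_\beta).
\]
Conjugation by the \textsc{cnot} takes $\sigma_X\otimes\sigma_X$ to
$\sigma_X\otimes\id$, takes $\id\otimes\sigma_Z$ to $\sigma_Z\otimes\sigma_Z$, and
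fixes $\sigma_Z\otimes\id$. The middle factor becomes $\Pi_z\otimes\id$.
By~\eqref{eq:boxangle}, each outer factor becomes
\[
\sum_l\big[(\id+\cos\alpha\,\sigma_Z)(\id+(-1)^l\cos\beta\,\sigma_Z)\big]^{1/2}
\otimes\proj l
=\sum_l\sqrt{q_l}\,F_{\alpha\boxast_l\beta}\otimes\proj l ,
\]
where $q_l=1+(-1)^l\cos\alpha\cos\beta>0$. By~\eqref{eq:filter} again, the output is
$\sum_lq_l\,Q(z,\alpha\boxast_l\beta)\otimes\proj l$, as required.
\end{proof}

Next we record the bound that a decoder has to meet.

\begin{lemma}\label{lem:converse}
Let $s=2^{-k}\Tr S^{1/2}$. Then $\braket{f_x|\Psi_x}=s$ for every $x\in\C$, and
every decoder has success probability at most $s^2$.
\end{lemma}

\begin{proof}
For $y\in\C$ the unitary $\sigma_Z^{y_1}\otimes\cdots\otimes\sigma_Z^{y_n}$ maps
$\ket{\Psi_x}$ to $\ket{\Psi_{x\oplus y}}$, so it commutes with $S$. The $2^k$ numbers
$\bra{\Psi_x}S^{-1/2}\ket{\Psi_x}$ are therefore equal. Their sum is $\Tr S^{1/2}$,
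so each of them is $s$.

Since $\ket{\Psi_x}$ lies in the support of $S$, the Cauchy--Schwarz inequality
gives, for any $\ket\phi$,
\[
|\braket{\phi|\Psi_x}|^2=|\bra\phi S^{1/4}S^{-1/4}\ket{\Psi_x}|^2
\le s\bra\phi S^{1/2}\ket\phi .
\]
That is, $\proj{\Psi_x}\le sS^{1/2}$. Hence for any POVM $(E_x)$,
\[
2^{-k}\sum_x\bra{\Psi_x}E_x\ket{\Psi_x}
\le2^{-k}s\sum_x\Tr\big[E_xS^{1/2}\big]=s^2 .\qedhere
\]
\end{proof}

It remains to pass from single bits to the codeword.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $r$. Summing~\eqref{eq:contraction} over $z$ gives the diagonal matrix
\[
V_rSV_r^\dagger=\sum_jw_jF_{\varphi_j}^2\otimes\proj j\otimes\proj{0\cdots0}.
\]
Multiply~\eqref{eq:contraction} on both sides by the inverse square root of this
matrix. By~\eqref{eq:filter}, all weights and angles cancel:
\[
V_r\,S^{-1/2}S_{r,z}S^{-1/2}\,V_r^\dagger=\Pi_z\otimes\id\otimes\proj{0\cdots0}.
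\]
Thus $S^{-1/2}S_{r,z}S^{-1/2}\le P_{r,z}$, and~\eqref{eq:additive} yields
\begin{equation}\label{eq:key}
\proj{f_x}\le P_{r,x_r}\qquad\text{for all $x\in\C$ and $r=1,\dots,k$.}
\end{equation}
In particular $\|f_x\|\le1$. Multiplying~\eqref{eq:key} on both sides by
$\id-P_{r,x_r}$ shows that $P_{r,x_r}\ket{f_x}=\ket{f_x}$. This holds for every $r$,
so $\bra{f_x}K_x=\bra{f_x}$, and for every input $\ket\psi$,
\begin{equation}\label{eq:dominates}
\|K_x\ket\psi\|^2\ge|\bra{f_x}K_x\ket\psi|^2=|\braket{f_x|\psi}|^2 .
\end{equation}
For $\ket\psi=\ket{\Psi_x}$ the right side is $s^2$. So BPQM decodes each codeword
with probability at least $s^2$, which is optimal by Lemma~\ref{lem:converse}.
\end{proof}

The same argument recovers the stronger statement in~\cite{PR22} that BPQM
implements the PGM. If $\ket\psi$ is a unit vector in the span of the codeword
states, both sides of~\eqref{eq:dominates} sum to one over $x\in\C$, so equality
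holds for every $x$.

A Tanner graph with checks of degree one needs no further idea. Repeatedly delete
such checks along with the bits that they force to zero, and discard empty checks.
What remains is a forest, and $V_r$ is built from the component containing bit $r$.
Then $S_{r,z}=S'_{r,z}\otimes S''$, where $S'_{r,z}$ belongs to that component and
$S''$ does not depend on $z$. In $S^{-1/2}S_{r,z}S^{-1/2}$ the second factor becomes
a projector, so~\eqref{eq:key} and the rest of the proof are unchanged.

The proof also shows what is different about classical channels. There the PGM
samples from the posterior distribution, and the analogue of~\eqref{eq:additive}
just says that marginal probabilities are sums of joint ones. But the optimal bit
decision rounds the posterior instead of sampling from it, and rounding does not
respect sums. For the pure-state channel, the PGM for a bit is already projective
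on the support of $S$, so nothing has to be rounded.

\section{Future directions}
The circuit enters the last step only through~\eqref{eq:key}, and
Lemma~\ref{lem:converse} needs only a group of unitaries that permutes the pure
output states transitively. Neither depends on the alphabet being binary. For the
versions of BPQM over prime fields and finite abelian groups~\cite{MP1,MP2}, block
optimality on trees thus reduces to checking~\eqref{eq:key} for each symbol
separately. We have not carried out that check here.

We have treated only the exact algorithm. Its finite-precision versions are the
subject of separate results in~\cite[Section~5]{PR22} and
\cite[Theorem~5.1]{PR25}. It would be interesting to know whether an approximate
form of~\eqref{eq:key} can shorten those analyses too.

\end{document}
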